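\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vq}{\mathbf{q}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}\newcommand{\vzero}{\mathbf{0}}
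\newcommand{\vA}{\mathbf{A}}\newcommand{\vB}{\mathbf{B}}\newcommand{\vG}{\mathbf{G}}
\newcommand{\vI}{\mathbf{I}}\newcommand{\vM}{\mathbf{M}}\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}\newcommand{\vS}{\mathbf{S}}\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vlam}{\boldsymbol{\lambda}}\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}\newcommand{\vGam}{\boldsymbol{\Gamma}}
\newcommand{\vSig}{\boldsymbol{\Sigma}}\newcommand{\vPi}{\boldsymbol{\Pi}}
\newcommand{\xu}{\bar{\vx}}\newcommand{\yu}{\bar{\vy}}

\title{Lower bounds on the rounds and queries of randomized\\ first-order methods for bilinear saddle-point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Xu proved that on bilinear saddle-point problems with an $m\times n$ coupling matrix, $m\le n$, a deterministic first-order method has error $\Omega(1/t)$ after $t<m/4-2$ iterations, and $\Omega(1/t^2)$ under strong convexity. We strengthen these bounds so that they count adaptive rounds instead of queries, allow randomization, and remain in force until the matrix has almost been read. A randomized method that makes $N\le m-4$ matrix-vector products in $r$ rounds has error $\Omega\big((m-N+r)/(mr)\big)$. Thus $m/2$ products in $r$ rounds are worth no more than $O(r)$ sequential iterations. For sequential methods the error stays of order $1/N$ up to $N=m-4$, although $m$ products determine the matrix. We prove corresponding bounds for the smooth term, for strongly convex problems, and for affinely constrained problems. For quadratic objectives over Euclidean balls they determine the optimal number of rounds, up to absolute constants, for all dimensions, accuracies and numbers of processors. For deterministic methods we obtain $\Omega(1/r)$ for every $N\le m-2$, and we show that this last bound fails for randomized methods.

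\medskip
\noindent\textbf{Keywords} Saddle-point problems, first-order methods, randomized algorithms, parallel complexity, lower complexity bound

\medskip
\noindent\textbf{Mathematics Subject Classification} 90C25, 90C47, 90C60, 68Q25, 60B20
\end{abstract}

\section{Introduction}
A first-order method is usually judged by how often it calls its oracle. On parallel hardware many calls can be made at once, and the running time depends on the number of \emph{rounds} of calls. Block Krylov methods and randomized preconditioners exploit this: they multiply a matrix by many random vectors in order to shorten the iteration. Lower bounds for deterministic sequential methods do not limit what such techniques can gain.

We study this issue for the bilinear saddle-point problem (SPP)
\begin{equation}\label{eq:spp}
\min_{\vx\in X}\max_{\vy\in Y}\ f(\vx)+\langle \vA\vx-\vb,\vy\rangle-g(\vy),
\end{equation}
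where $\vA\in\RR^{m\times n}$ with $m\le n$, the sets $X,Y$ and the functions $f,g$ are closed and convex, and $\nabla f$ is $L_f$-Lipschitz continuous. Maximizing over $\vy$ defines the primal objective $\phi(\vx)$, whose minimum over $X$ is $\phi^*$. By weak duality, the duality gap of a pair $(\xu,\yu)\in X\times Y$ is at least $\phi(\xu)-\phi^*$, so we bound the latter quantity. We also consider the affinely constrained problem
\begin{equation}\label{eq:eco}
f^*:=\min_{\vx\in\RR^n}\{f(\vx):\ \vA\vx=\vb\}.
\end{equation}

Ouyang and Xu \cite{OX} considered deterministic methods that receive $(\nabla f(\vx),\vA\vx,\vA^\top\vy)$ at one point per iteration. For $t<m/4-2$ iterations and balls $X,Y$ of radii $R_X,R_Y$, they constructed instances of \eqref{eq:spp} with duality gap
\begin{equation}\label{eq:ox}
\Omega\left(\frac{L_fR_X^2}{t^2}+\frac{\|\vA\|R_XR_Y}{t}\right),
\qquad\text{or}\qquad
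\Omega\left(\frac{\|\vA\|^2R_Y^2}{\mu t^2}\right)\ \text{ if $f$ is $\mu$-strongly convex},
\end{equation}
and they gave analogous bounds for \eqref{eq:eco}.

\subsection{Main goal}
One round of $m$ products with $\vA^\top$ reveals $\vA$, so a lower bound on rounds has to restrict the total number of products. Our question is whether any smaller budget helps.
\begin{center}
\fbox{\parbox{.88\linewidth}{Can a randomized method, issuing many queries per round, beat the rates in \eqref{eq:ox} without reading essentially the whole matrix?}}
\end{center}

A \emph{gradient query} returns $(f(\vx),\nabla f(\vx))$, and a \emph{product} returns $\vA\vx$ or $\vA^\top\vy$. The query vectors are arbitrary, and all data other than $f$ and $\vA$ are known. An \emph{$(r,N_f,N_A)$-method} works in at most $r\ge1$ rounds. In each round it submits a list of queries and receives all the answers. The list, including its length, is a measurable function of a random seed and of the answers from earlier rounds. On every sequence of answers, the method makes at most $N_f$ gradient queries and $N_A$ products in total. It then outputs a point $\xu$, which for \eqref{eq:spp} must lie in $X$. Computation is free, and there is no linear span assumption. A $t$-iteration method in the sense of \cite{OX} is a deterministic $(t,t,2t)$-method.

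\subsection{Main results}
The role of $1/t$ is taken by
\begin{equation}\label{eq:rho}
\rho_r(d,N):=\frac{d-N}{dr}+\frac1d\quad\text{if }N\le d-4,\qquad \rho_r(d,N):=0\quad\text{otherwise}.
\end{equation}
For $N\le d-4$, note that $\rho_r(d,N)\ge\frac1{2r}$ whenever $N\le d/2$, and that $\rho_N(d,N)=\frac1N$. In both theorems $c>0$ is an absolute constant, and $L_f,L_A,R_X,R_Y,\mu>0$ are arbitrary.

\begin{theorem}[affinely constrained problems]\label{thm:eco}
Let $N:=N_f+N_A\le m-8$ and $\rho:=\rho_r(m,N)$. There is a distribution over instances of \eqref{eq:eco}, with $f$ convex quadratic, $\|\nabla^2f\|\le L_f$, $\|\vA\|\le L_A$, and a primal-dual solution satisfying $\|\vx^*\|\le R_X$ and $\vy^*=\vzero$, on which every $(r,N_f,N_A)$-method satisfies, with probability at least $4/5$,
\begin{equation}\label{eq:eco-lb}
f(\xu)-f^*\ge c\rho^2L_fR_X^2\qquad\text{and}\qquad \|\vA\xu-\vb\|\ge c\rho L_AR_X.
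\end{equation}
There is also a distribution with $\nabla^2f=\mu\vI$, $\|\vA\|\le L_A$, and a primal-dual solution satisfying $\|\vy^*\|\le R_Y$, on which every such method satisfies, with probability at least $9/10$,
\begin{equation}\label{eq:eco-sc}
\|\xu-\vx^*\|^2\ge c\Big(1-\frac Nm\Big)^2\,\frac{\rho^2L_A^2R_Y^2}{\mu^2}.
\end{equation}
\end{theorem}

\begin{theorem}[bilinear saddle-point problems]\label{thm:spp}
Let $\rho_f:=\rho_r(n,N_f)$ and $\rho_A:=\rho_r(m,N_A)$. Let $X,Y$ be the Euclidean balls of radii $R_X,R_Y$ about the origin, and let $g=0$. There is a distribution over instances of \eqref{eq:spp}, with $f$ convex quadratic, $\|\nabla^2f\|\le L_f$ and $\|\vA\|\le L_A$, on which every $(r,N_f,N_A)$-method satisfies, with probability at least $9/10$,
\begin{equation}\label{eq:spp-lb}
\phi(\xu)-\phi^*\ge c\big(\rho_f^2L_fR_X^2+\rho_AL_AR_XR_Y\big).
\end{equation}
There is also a distribution with $\nabla^2f=\mu\vI$ and $\|\vA\|\le L_A$ on which, with the same probability,
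\begin{equation}\label{eq:spp-sc}
\phi(\xu)-\phi^*\ge c\min\Big\{\frac{\rho_A^2L_A^2R_Y^2}{\mu},\ \rho_AL_AR_XR_Y\Big\}.
\end{equation}
\end{theorem}

Up to absolute constants, the main theorems of \cite{OX} are the case of deterministic $(t,t,2t)$-methods, with $R_X$ chosen large in \eqref{eq:spp-sc}; see also Remark~\ref{rem:ox}. Besides admitting randomization, our bounds go further in two ways.

First, they keep the same order when the $O(t)$ queries are replaced by as many as $m/2$ queries in $t$ rounds. As a consequence (Corollary~\ref{cor:rounds}), for quadratic $f$ and $p$ queries per round, the optimal number of rounds for accuracy $\varepsilon$ is
\begin{equation}\label{eq:rounds}
\Theta\left(1+\min\Big\{\sqrt{\frac{L_fR_X^2}{\varepsilon}},\ \frac np\Big\}+\min\Big\{\frac{L_AR_XR_Y}{\varepsilon},\ \frac mp\Big\}\right).
\end{equation}
Second, the range of the sequential bound is optimal up to three products. The error is $\Omega(L_AR_XR_Y/N_A)$ for all $1\le N_A\le m-4$, whereas $m$ products determine $\vA$.

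For deterministic methods we prove more: the bound $L_AR_XR_Y/(4(r+1))$ holds for every $r$ and every $N_A\le m-2$ (Theorem~\ref{thm:det-spp}).

\subsection{Literature review}
We group earlier lower bounds by the class of methods that they cover.

\medskip\noindent\textbf{Deterministic and span-based methods.}
The bounds of \cite{OX} use the rotation argument of Nemirovski \cite{Nem92}. Later work treats strongly convex--strongly concave problems \cite{ZHZ}, matrices of bounded condition number \cite{SCKR,ZCZW}, and separate counts of gradients and products \cite{SCKR,KB}. These results assume determinism or a span condition.

\medskip\noindent\textbf{Randomized sequential methods.}
Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} showed that linear regression in dimension $d$ requires $d/\mathrm{polylog}(d)$ gradients at inverse polynomial accuracy. Derezi\'nski, Epperly and Meyer \cite{DEM}, building on \cite{Chewi}, proved the sharp bound $\Omega(\kappa\log(1/\varepsilon))$ for linear systems of condition number $\kappa$, in dimension at least of order $\kappa^6$. Shamir \cite{Shamir} gave a short proof in dimension quadratic in the number of queries. Wu and Fang \cite{WF} handled products with a Gaussian matrix and its transpose in linear dimension, losing polylogarithmic factors, and applied this to matrix games. These bounds count queries, not rounds.

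\medskip\noindent\textbf{Parallel methods.}
For smooth convex minimization, round lower bounds that tolerate polynomially many queries are proved in \cite{WWSMS,DG}. They use non-quadratic functions to hide information and do not give the coupling term in \eqref{eq:ox}. The closest result that we know is due to Novoselov, Dorn, Dvinskikh and Gasnikov \cite[Lemma~A.9]{NDDG}. Through an analysis of batched matrix products, they prove an $\Omega(L_fR_X^2/r^2)$ bound for randomized methods on least-squares problems, with $r$ batches of $p$ queries in dimension at most $768pr^2$. In dimension $n$ that construction forces at most order $\sqrt{n/p}$ rounds. We raise this to the optimal $n/p$.

\medskip\noindent\textbf{Techniques.}
That a fresh Wishart or Gaussian block survives adaptive queries is the central idea of \cite{BHSW}, and \cite{WF} gives a two-sided version. The kernel of a rectangular Gaussian matrix serves as a hidden subspace in \cite{WZ}. The chi-square recursion for conjugate gradient residuals on Wishart matrices appears in \cite{PT}, and ensembles with non-integer degrees of freedom are classical \cite{DE}. We add an elimination scheme that spends one dimension per product of either kind and builds a dual certificate as a martingale. Its second moment grows with the number of rounds, almost regardless of their sizes. To reach $N=m-4$ with no loss, we reweight the Gaussian law by a negative power of a determinant.

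\subsection{Notation and outline}
The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\ve_i$ is a standard basis vector, and $x_1=\langle\ve_1,\vx\rangle$. A matrix with $d\le n$ columns acts on the first $d$ coordinates of $\RR^n$ and is padded with zeros when needed. A Gaussian matrix has independent $N(0,1)$ entries. For real $\nu>0$, the variable $\chi_\nu$ has density proportional to $s^{\nu-1}e^{-s^2/2}$ on $s>0$, so that
\begin{equation}\label{eq:chi}
\EE\chi_\nu^t=2^{t/2}\,\Gamma\big(\tfrac{\nu+t}2\big)\big/\Gamma\big(\tfrac\nu2\big)\qquad(t>-\nu).
\end{equation}
The letter $C$ denotes absolute constants that may change between occurrences.

Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and randomized methods for \eqref{eq:eco}. Section~\ref{sec:spp} treats SPPs. Section~\ref{sec:tight} compares our results with upper bounds, and Section~\ref{sec:end} states what remains open.

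\section{Lower complexity bounds of deterministic methods for affinely constrained problems}\label{sec:det}
All our instances come from a matrix whose kernel has a noticeable component along $\ve_1$, while the method cannot find a near-kernel vector with such a component. We first make this precise and then construct the matrix against a deterministic method.

\subsection{Special linear constraints}
\begin{definition}
Let $0<\eta\le1$. A matrix $\vM\in\RR^{(d-1)\times d}$ is \emph{$\eta$-admissible} if $\|\vM\|\le1$ and
\begin{equation}\label{eq:adm}
\ve_1=\vu+\vM^\top\vv\quad\text{with}\quad \vM\vu=\vzero,\quad \|\vu\|^2\ge\eta,\quad\|\vv\|^2\le1/\eta .
\end{equation}
A point $\vx$ is \emph{$\eta$-blocked} if $\sqrt\eta\,|x_1|\le\|\vM\vx\|$.
\end{definition}
Here $\vu$ is the projection of $\ve_1$ onto $\ker\vM$, so $u_1=\|\vu\|^2$. Both properties persist when $\eta$ is decreased.

An \emph{$(r,N)$-algorithm} makes at most $N$ queries to $\vM$ in $r$ rounds and outputs $\xu\in\RR^d$. It is of one of two types. A \emph{two-sided} algorithm makes right queries $\vx\mapsto\vM\vx$ and left queries $\vy\mapsto\vM^\top\vy$. A \emph{Gram} algorithm makes only queries $\vx\mapsto\vM^\top\vM\vx$, which we also call right queries.

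\begin{lemma}\label{lem:res}
Let $\vM$ be $\eta$-admissible, let $R>0$, and set
\[
\vB=\frac1{\sqrt2}\begin{bmatrix}\vM\\ \ve_1^\top\end{bmatrix}\in\RR^{d\times d},\qquad \vc=\frac{R\sqrt\eta}{\sqrt2}\,\ve_d .
\]
Then $\|\vB\|\le1$, the system $\vB\vx=\vc$ has a solution of norm at most $R$, and every $\eta$-blocked $\vx$ satisfies $\|\vB\vx-\vc\|\ge\eta R/2$.
\end{lemma}
\begin{proof}
The norm bound is clear, and $R\sqrt\eta\,\vu/\|\vu\|^2$ is a solution of norm at most $R$. For blocked $\vx$,
\[
2\|\vB\vx-\vc\|^2\ge\eta x_1^2+(x_1-R\sqrt\eta)^2\ge\frac{\eta^2R^2}{1+\eta}\ge\frac{\eta^2R^2}2.\qedhere
\]
\end{proof}
The vector $\vc$ does not depend on $\vM$. A product with $\vB$ or $\vB^\top$ costs one two-sided query, and the value and gradient of $\|\vB\vx-\vc\|^2$ cost one Gram query.

\subsection{A resisting oracle}
The following matrix is a variant of the difference matrix used in \cite{OX}. Consecutive vectors of the chain need not be orthogonal, which saves dimensions.

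\begin{proposition}\label{pro:det}
Let $N\le d-2$ and $\eta=\frac1{4(r+1)}$. For every deterministic $(r,N)$-algorithm there is an $\eta$-admissible $\vM$ on which its output is $\eta$-blocked.
\end{proposition}
\begin{proof}
Regard $\xu$ as a right query in round $r+1$, and put $\vw_0=\ve_1$. At the $j$-th round that contains a right query, let $\cV_j$ be the span of all right queries submitted so far, including those of this round. Since $\dim\cV_j\le N+1<d$, we can write
\[
\vw_{j-1}=c_j\vz_j+s_j\vw_j,\qquad c_j,s_j\ge0,\quad c_j^2+s_j^2=1,
\]
with unit vectors $\vw_j\perp\cV_j$ and $\vz_j\in\cV_j$, except that $\vz_j=\vzero$ if $c_j=0$. For $j\ge2$ we have $\vw_{j-1}\perp\cV_{j-1}$, and hence $\vz_j\perp\cV_{j-1}$. Choose a unit vector $\vq_j\in\RR^{d-1}$ orthogonal to $\vq_1,\dots,\vq_{j-1}$ and to all left queries submitted so far. There are at most $N\le d-2$ such constraints. Answer each round with the latest matrix
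\[
\vM_j=\tfrac12\textstyle\sum_{i\le j}\vq_i(\vw_{i-1}-\vw_i)^\top\qquad(\vM_0=\vzero).
\]
Terms added later annihilate all earlier right and left queries, and their ranges are orthogonal to that of $\vM_j$. So the final matrix $\vM=\vM_\ell$, where $\ell\le r+1$, is consistent with all answers, for either type of algorithm.

For $\vx\in\RR^d$ put $a_j=\langle\vw_j,\vx\rangle$, $\zeta_j=\langle\vz_j,\vx\rangle$ and $\Delta_j=a_{j-1}-a_j$. Then $a_0=x_1$ and $a_{j-1}=c_j\zeta_j+s_ja_j$. Also
\begin{equation}\label{eq:delta}
\textstyle\sum_j\Delta_j^2=4\|\vM\vx\|^2,\qquad \sum_j|\Delta_j|\le2\sqrt\ell\,\|\vM\vx\|\le\|\vM\vx\|/\sqrt\eta .
\end{equation}
The output has $a_\ell=0$, so it is blocked. It remains to check admissibility.

Let $\tau_j=c_j/(1+s_j)\in[0,1]$ and $\epsilon_j=s_j\zeta_j-c_ja_j$. Then $\Delta_j=\tau_j(\zeta_j+\epsilon_j)$ and $a_{j-1}^2+\epsilon_j^2=\zeta_j^2+a_j^2$. The nonzero $\vz_j$ and $\vw_\ell$ are orthonormal, so summing gives $\sum\epsilon_j^2\le\sum\zeta_j^2+a_\ell^2\le\|\vx\|^2$. Therefore $\sum\Delta_j^2\le4\|\vx\|^2$, that is, $\|\vM\|\le1$.

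Since $c_j\tau_j=1-s_j$, the vector $\hat\vx=\vw_\ell+\sum_j\tau_j\vz_j$ has $a_j=1$ for all $j$. Thus $\vM\hat\vx=\vzero$, $\hat x_1=1$ and $\|\hat\vx\|^2\le\ell+1$, which gives $\|\vu\|^2\ge1/(\ell+1)\ge\eta$.

Finally, let $\vx\perp\hat\vx$, so that $a_\ell+\sum_j\tau_j\zeta_j=0$. Substituting $\tau_j\zeta_j=\Delta_j/(1+s_j)+\tau_j^2a_j$ and $a_j=a_0-\sum_{i\le j}\Delta_i$ yields
\[
a_0\Big(1+\sum_j\tau_j^2\Big)=\sum_i\Delta_i\Big(1-\frac1{1+s_i}+\sum_{j\ge i}\tau_j^2\Big).
\]
Hence $|x_1|\le\sum|\Delta_i|\le\|\vM\vx\|/\sqrt\eta$. Take $\vx\perp\ker\vM$ with $\vM^\top\vM\vx=\ve_1-\vu$, and set $\vv=\vM\vx$. Then $\|\vv\|^2=x_1\le\|\vv\|/\sqrt\eta$, as required.
\end{proof}

\subsection{A lower complexity bound}
\begin{theorem}[deterministic methods, affine constraints]\label{thm:det-eco}
For every deterministic $(r,N_f,N_A)$-method with $N_A\le m-2$, there is an instance of \eqref{eq:eco} with $\|\vA\|\le L_A$ and a solution of norm at most $R_X$ on which
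$\|\vA\xu-\vb\|\ge L_AR_X/(8(r+1))$.
\end{theorem}
\begin{proof}
Take $f=0$, $\vA=L_A\vB$ and $\vb=L_A\vc$, with $d=m$ and $R=R_X$. The method is then a two-sided $(r,N_A)$-algorithm for $\vM$. Apply Proposition~\ref{pro:det} and Lemma~\ref{lem:res}.
\end{proof}

\section{Lower complexity bounds of randomized methods for affinely constrained problems}\label{sec:rand}
Against a randomized method, the matrix must be drawn before the queries are seen. The next proposition is our main tool.

\begin{proposition}\label{pro:rand}
There is an absolute constant $c_*>0$ with the following property. Let $N\le d-4$ and $0<\eta\le c_*\rho_r(d,N)$. Then there is a distribution over $\eta$-admissible matrices in $\RR^{(d-1)\times d}$ on which the output of every randomized $(r,N)$-algorithm is $\eta$-blocked with probability at least $9/10$.
\end{proposition}

We deduce Theorem~\ref{thm:eco} first and prove the proposition afterwards.

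\subsection{Lower complexity bounds}
\begin{proof}[Proof of Theorem~\ref{thm:eco}]
\emph{Convex case.} Let $\Delta=\lfloor(m-N)/2\rfloor\ge4$, $d_1=N_f+\Delta$ and $d_2=N_A+\Delta$. Then $d_1+d_2\le m$, and both $\rho_r(d_1,N_f)$ and $\rho_r(d_2,N_A)$ are at least $\rho/3$. Draw independent $\vM_1,\vM_2$ from Proposition~\ref{pro:rand} for these parameters, with $\eta=c_*\rho/3$. Form $(\vB_i,\vc_i)$ as in Lemma~\ref{lem:res} with $R=R_X/\sqrt2$. Let $\vx'$ and $\vx''$ be disjoint blocks of $d_1$ and $d_2$ coordinates of $\vx$, and consider
\[
\min_{\vx}\ \tfrac{L_f}2\|\vB_1\vx'-\vc_1\|^2\quad\text{subject to}\quad L_A\vB_2\vx''=L_A\vc_2 .
\]
There is a feasible $\vx^*$ with $\|\vx^*\|\le R_X$ and $f(\vx^*)=0$, so $\vy^*=\vzero$ is a multiplier. Given $\vM_2$, the method is a Gram $(r,N_f)$-algorithm for $\vM_1$. Given $\vM_1$, it is a two-sided $(r,N_A)$-algorithm for $\vM_2$. With probability at least $4/5$ both blocks of $\xu$ are blocked, and Lemma~\ref{lem:res} gives \eqref{eq:eco-lb}.

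\emph{Strongly convex case.} Let $s=\min\{r,\lfloor(m-N)/4\rfloor\}$. Then
\begin{equation}\label{eq:s}
N+2s\le m-4,\qquad \rho_{r+2s}(m,N+2s)\ge\frac\rho6,\qquad (2s+1)\rho\ge\frac{m-N}{4m}.
\end{equation}
Draw $\vM$ from Proposition~\ref{pro:rand} for $(r+2s,N+2s)$-algorithms, with $d=m$ and $\eta=c_*\rho/6$. Put
\[
\alpha=\sqrt\eta L_AR_Y,\qquad f(\vx)=\tfrac\mu2\|\vx\|^2-\alpha x_1,\qquad \vA=L_A\vM,\qquad\vb=\vzero .
\]
By \eqref{eq:adm}, the pair $\vx^*=\alpha\vu/\mu$, $\vy^*=\alpha\vv/L_A$ is a primal-dual solution, with $\|\vy^*\|\le R_Y$ and $\|\vx^*\|\ge\eta L_AR_Y/\mu$. We may discard the last $n-m$ coordinates of $\xu$, since this does not increase $E:=\|\xu-\vx^*\|$.

Define the polynomial $\pi$ of degree $s$ by $\pi(\sin^2\theta)=\frac{\sin((2s+1)\theta)}{(2s+1)\sin\theta}$. It satisfies $\pi(0)=1$ and $\sqrt t\,|\pi(t)|\le\frac1{2s+1}$ on $[0,1]$. The point $\tilde\vx=\pi(\vM^\top\vM)\xu$ costs $2s$ further rounds and products, so it is blocked with probability at least $9/10$. From $\vM\vx^*=\vM\vu=\vzero$ we get $\|\vM\tilde\vx\|\le E/(2s+1)$ and $\langle\vu,\tilde\vx\rangle=\langle\vu,\xu\rangle$. If $\tilde\vx$ is blocked, then
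\[
\|\vu\|(\|\vx^*\|-E)\le\langle\vu,\tilde\vx\rangle=\tilde x_1-\langle\vv,\vM\tilde\vx\rangle\le\frac{2E}{(2s+1)\sqrt\eta}.
\]
With \eqref{eq:s}, this gives $\|\vx^*\|\le\big(1+\frac2{(2s+1)\eta}\big)E\le CE/(1-N/m)$, and \eqref{eq:eco-sc} follows.
\end{proof}

\begin{remark}\label{rem:ox}
For $t<m/4-2$, a $(t,t,2t)$-method has $N=3t\le m-8$, $1-N/m\ge\frac14$ and $\rho\ge\frac1{4t}$. So Theorem~\ref{thm:eco} implies the three inequalities for \eqref{eq:eco} in \cite{OX}, up to constants. The objective bound there also contains a term of order $\|\vA\|\|\vx^*\|\|\vy^*\|/t$. That term vanishes on our instance, and on the instance of \cite{OX} it is at most a constant multiple of the term $L_f\|\vx^*\|^2/t^2$. For any $R_Y$, \eqref{eq:eco-lb} bounds the usual error measure $f(\xu)-f^*+R_Y\|\vA\xu-\vb\|$ from below by $c(\rho^2L_fR_X^2+\rho L_AR_XR_Y)$.
\end{remark}

\subsection{Proof of Proposition~\ref{pro:rand}}
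Let $\vG\in\RR^{(d-k)\times d}$ be Gaussian under $\PP$, where $1\le k\le d-N-3$. We run the algorithm on $\vG$ and construct a short vector $\vlam$ with $\bar x_1=\langle\vlam,\vG\xu\rangle$. All estimates will be uniform over algorithms, so we fix the seed.

We use two standard facts. First, let $\vZ_1=\vU\vS$ be the polar decomposition of a $\nu\times q$ Gaussian matrix with $\nu\ge q$, where $\vS=(\vZ_1^\top\vZ_1)^{1/2}$. Then $\vU$ is uniformly distributed among matrices with orthonormal columns and is independent of $\vS$. Moreover \cite[Chapter~3]{Muir},
\begin{equation}\label{eq:wishart}
\EE\,\vS^{-2}=\vI/(\nu-q-1)\qquad\text{if }\nu\ge q+2 .
\end{equation}
Second, by \cite[Theorem~II.13]{DS},
\begin{equation}\label{eq:norm}
\PP(\|\vG\|>2\sqrt d+t)\le e^{-t^2/2}\qquad(t\ge0).
\end{equation}

\subsubsection*{Elimination}
Split the queries into consecutive \emph{steps}. A step consists only of right queries or only of left queries, all determined by the answers in earlier steps. The last step is the right query $\xu$.

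We maintain a $\sigma$-field $\cF$ that determines all answers so far, together with $\cF$-measurable objects $\vP,\vQ,\vPhi,\vh,\vlam$. The matrices $\vP$ and $\vQ$ have $a$ and $a+k$ orthonormal columns, respectively. With $\vZ:=\vP^\top\vG\vQ$, the following hold almost surely.
\begin{enumerate}
\item[(I1)] $\vG-\vP\vZ\vQ^\top$ is $\cF$-measurable, and $\vZ$ is Gaussian conditionally on $\cF$.
\item[(I2)] $\vPhi\vG=\vZ\vQ^\top$ and $\ve_1=\vG^\top\vlam+\vQ\vh$.
\item[(I3)] $\vQ^\top\vx=\vzero$ for every right query $\vx$ made so far.
\end{enumerate}
Initially $a=d-k$, the matrices $\vP,\vQ,\vPhi$ are identities, $\vh=\ve_1$ and $\vlam=\vzero$. Primes denote the state after a step, and all bases are chosen measurably.

\emph{Right step.} Let $q$ be the dimension of the span of the vectors $\vQ^\top\vx$, over the queries $\vx$ of the step. Rotate the columns of $\vQ$, and accordingly $\vZ$ and $\vh$, so that this span consists of the first $q$ coordinates. Split $\vQ=[\vQ_1,\vQ_2]$, $\vZ=[\vZ_1,\vZ_2]$ and $\vh=(\vh_1;\vh_2)$ after $q$ coordinates. Take the polar decomposition $\vZ_1=\vU\vS$, complete $\vU$ to an orthogonal matrix $[\vU,\vU_\perp]$, and put $\vGam=\vU^\top\vZ_2$. Set $\vP'=\vP\vU_\perp$ and $\vQ'=\vQ_2$, so that $\vZ'=\vU_\perp^\top\vZ_2$, and
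\begin{equation}\label{eq:right}
\vPhi'=\vU_\perp^\top\vPhi,\qquad \vh'=\vh_2-\vGam^\top\vS^{-1}\vh_1,\qquad \vlam'=\vlam+\vPhi^\top\vU\vS^{-1}\vh_1 .
\end{equation}

\emph{Left step.} Let $q$ be the dimension of the span of the vectors $\vP^\top\vy$. Rotate the columns of $\vP$, and accordingly the rows of $\vZ$ and $\vPhi$, so that this span consists of the first $q$ coordinates. Split $\vP=[\vP_1,\vP_2]$, and split the rows as $\vZ=[\vZ_1;\vZ_2]$ and $\vPhi=[\vPhi_1;\vPhi_2]$. Take the polar decomposition $\vZ_1^\top=\vU\vS$, complete $\vU$ as before, and put $\vGam=\vZ_2\vU$. Set $\vP'=\vP_2$ and $\vQ'=\vQ\vU_\perp$, so that $\vZ'=\vZ_2\vU_\perp$, and
\begin{equation}\label{eq:left}
\vPhi'=\vPhi_2-\vGam\vS^{-1}\vPhi_1,\qquad \vh'=\vU_\perp^\top\vh,\qquad \vlam'=\vlam+\vPhi_1^\top\vS^{-1}\vU^\top\vh .
\end{equation}

In both cases $a'=a-q$, and $\cF'$ is generated by $\cF,\vU,\vS,\vGam$. A step with $q=0$ changes nothing. There are at most $N+1$ queries, so $a'\ge d-k-N-1\ge2$ throughout.

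\begin{lemma}\label{lem:elim}
Given $\cF$, the matrices $\vU,\vS,\vGam,\vZ'$ are independent, and $\vGam,\vZ'$ are Gaussian. Each step preserves (I1)--(I3), and its answers are $\cF'$-measurable. The final vector $\vlam$ satisfies
\begin{equation}\label{eq:cert}
|\bar x_1|\le\|\vlam\|\,\|\vG\xu\|.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from the independence of $\vZ_1$ and $\vZ_2$ and the rotation invariance of $\vZ_2$. The matrices $\vU,\vS,\vGam$ determine all of $\vZ$ except its block $\vZ'$, which gives (I1). Property (I3) holds by construction.

For (I2) in a right step, we have $\vPhi'\vG=\vU_\perp^\top\vZ\vQ^\top=\vZ'\vQ'^\top$ and
\[
\vG^\top(\vlam'-\vlam)=\vQ\vZ^\top\vU\vS^{-1}\vh_1=\vQ_1\vh_1+\vQ_2\vGam^\top\vS^{-1}\vh_1=\vQ\vh-\vQ'\vh'.
\]
In a left step, we have $\vPhi'\vG=(\vZ_2-\vGam\vU^\top)\vQ^\top=\vZ'\vQ'^\top$ and
\[
\vG^\top(\vlam'-\vlam)=\vQ\vZ_1^\top\vS^{-1}\vU^\top\vh=\vQ\vU\vU^\top\vh=\vQ\vh-\vQ'\vh'.
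\]

The answers $\vG\vx$ or $\vG^\top\vy$ are determined by $\cF$ and $\vZ_1$. A Gram algorithm has only right steps, so $\vPhi=\vP^\top$ throughout. Then $\vP'^\top\vG\vx=\vZ'\vQ'^\top\vx=\vzero$, and thus $\vG^\top\vG\vx=(\vG-\vP'\vZ'\vQ'^\top)^\top\vG\vx$ is also $\cF'$-measurable.

After the last step $\vQ^\top\xu=\vzero$, so (I2) gives $\bar x_1=\langle\vlam,\vG\xu\rangle$.
\end{proof}

\subsubsection*{Few rounds}
When $r$ is small compared with $d-N$, second moments suffice.

\begin{lemma}\label{lem:few}
Let $T=2r+1$, suppose that $d-N\ge8T$, and let $k=\lfloor\frac{d-N}{4T}\rfloor$. Split each round into one right step and one left step. Then the final vector $\vlam$ satisfies $\EE\|\vlam\|^2\le2/k$.
\end{lemma}
\begin{proof}
There are $T$ steps, and $a'-1\ge D:=d-k-N-2\ge(d-N)/2$ in each. By Lemma~\ref{lem:elim}, \eqref{eq:wishart}, \eqref{eq:right} and \eqref{eq:left}, the conditional expectations given $\cF$ are as follows:
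\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 &\text{right step}&\text{left step}\\\hline
\|\vh'\|^2&\|\vh_2\|^2+\dfrac{a'+k}{a'-1}\|\vh_1\|^2&\dfrac{a'+k}{a+k}\|\vh\|^2\\
\|\vPhi'\|_F^2&\dfrac{a'}{a}\|\vPhi\|_F^2&\|\vPhi_2\|_F^2+\dfrac{a'}{a'+k-1}\|\vPhi_1\|_F^2\\
\|\vlam'-\vlam\|^2&\dfrac{\|\vh_1\|^2\|\vPhi\|_F^2}{a(a'-1)}&\dfrac{\|\vh\|^2\|\vPhi_1\|_F^2}{(a+k)(a'+k-1)}
\end{array}
\]
In either step, one of $\vh',\vPhi'$ depends only on $\vU$ and the other only on $(\vS,\vGam)$, so they are conditionally independent. Hence the potential $\Psi=\|\vh\|^2\|\vPhi\|_F^2/a$, which starts at $1$, satisfies
\[
\EE[\Psi'\mid\cF]\le\frac{a'+k}{a'-1}\Psi\le\Big(1+\frac{k+1}D\Big)\Psi,\qquad \EE\big[\|\vlam'-\vlam\|^2\mid\cF\big]\le\frac\Psi D .
\]
The increments of $\vlam$ are odd in $\vU$, so they are martingale differences. Since $k\ge2$, we have $T(k+1)\le\frac38(d-N)\le D$. Therefore
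\[
\EE\|\vlam\|^2\le\frac1D\sum_{j=0}^{T-1}\Big(1+\frac{k+1}D\Big)^j\le\frac{e-1}{k+1}.\qedhere
\]
\end{proof}

\subsubsection*{Many rounds}
If $r$ is much larger than $d-N$, the preceding estimate deteriorates even for $k=1$, and we change the distribution. For $k=1$, define the probability measure $\tP$, with expectation $\tE$, by
\begin{equation}\label{eq:tilt}
\frac{d\tP}{d\PP}\ \propto\ \big|\det[\vG;\ve_1^\top]\big|^{-1/2}.
\end{equation}
Under $\PP$, this absolute determinant is distributed as a product of independent variables $\chi_1,\dots,\chi_{d-1}$, so the weight is integrable. The measures are equivalent, so the almost sure identities above, including \eqref{eq:cert}, remain valid. We will show that under $\tP$ a fractional moment decreases whenever the certificate grows. This rests on the following inequality.

\begin{lemma}\label{lem:corr}
There is an absolute constant $\gamma>0$ with the following property. Let $\vz,\vz'$ be independent standard Gaussian vectors in $\RR^\nu$, $\nu\ge2$. Let $\kappa\in[0,1]$, $S=\|\vz\|$ and $\beta=\|\sqrt{1-\kappa}\,\vz+\sqrt\kappa\,\vz'\|$. Then
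\[
\EE(S\beta)^{t/2}\le(1-\gamma\kappa/\nu)\,\EE S^t\qquad\text{for }t\in\{-\tfrac12,\tfrac32\}.
\]
\end{lemma}
\begin{proof}
Expand $F(\vz)=\|\vz\|^{t/2}$ as $\sum_jF_j$, where $F_j$ is its Hermite component of degree $j$. Mehler's formula gives $\EE(S\beta)^{t/2}=\sum_j(1-\kappa)^{j/2}\EE F_j^2$. As $F$ is even, $F_1=0$, and the sum is at most $\EE F^2-\kappa\operatorname{Var}F$. By \eqref{eq:chi} and the inequality $(\log\Gamma)''(x)\ge1/x$,
\[
\frac{(\EE F)^2}{\EE F^2}=\frac{\Gamma(\frac\nu2+\frac t4)^2}{\Gamma(\frac\nu2)\Gamma(\frac\nu2+\frac t2)}\le\exp\Big(-\frac1{64\nu}\Big)\le1-\frac1{128\nu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:many}
Let $k=1$ and $N\le d-4$, and let each step consist of one query. Then the final vector $\vlam$ satisfies $\tP(\|\vlam\|>2K^4)\le C/K$ for every $K>0$.
\end{lemma}
\begin{proof}
Consider a step with $q=1$. Then $a\ge3$, $\vS=S$ is a scalar, and $\vU$ is a unit vector. Up to rotations, $[\vZ;\vh^\top]$ equals
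\[
\begin{bmatrix}S&\vGam\\ \vzero&\vZ'\\ h_1&\vh_2^\top\end{bmatrix}\ \text{in a right step},\qquad
\begin{bmatrix}S&\vzero\\ \vGam&\vZ'\\ \vU^\top\vh&\vh'^\top\end{bmatrix}\ \text{in a left step}.
\]
In both cases $|\det[\vZ;\vh^\top]|=S\,|\det[\vZ';\vh'^\top]|$. By induction, $|\det[\vG;\ve_1^\top]|$ is an $\cF$-measurable multiple of this quantity; in particular $\vh\ne\vzero$ almost surely. Under $\PP$ and given $\cF'$, the last determinant is distributed as $\|\vh'\|$ times that of a Gaussian matrix of order $a-1$. Consequently, the conditional law of $(\vU,S,\vGam)$ given $\cF$ under $\tP$ is its law under $\PP$, reweighted by
\begin{equation}\label{eq:weight}
(S\|\vh'\|)^{-1/2}.
\end{equation}

Fix $\vw\in\RR^{d-1}$ with $\|\vw\|^2=d-1$, and put
\[
\vxi=\vPhi\vw,\qquad \omega(\nu)=\EE\chi_\nu^{1/4},\qquad W=\frac{(\|\vh\|\|\vxi\|)^{1/4}}{\omega(a+\frac12)},\qquad I=\langle\vw,\vlam'-\vlam\rangle .
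\]
We claim that for some $\cF$-measurable $\kappa\in[0,1]$,
\begin{equation}\label{eq:drift}
\tE[W'\mid\cF]\le\Big(1-\frac{\gamma\kappa}{3a}\Big)W,\qquad \tE[I\mid\cF]=0,\qquad \tE[I^2\mid\cF]\le\frac{C\kappa\|\vh\|^2\|\vxi\|^2}{a^2}.
\end{equation}
This is trivial if $\vxi=\vzero$, so assume otherwise. For $\nu>1$, let $B_\nu$ have the law $\mathrm{Beta}(\frac{\nu-1}2,\frac12)$. Then $\EE B_\nu^{1/8}=\omega(\nu-1)/\omega(\nu)$. This ratio increases with $\nu$, because $B_\nu$ increases stochastically. In the next two paragraphs all expectations are conditional on $\cF$.

\emph{Right step.} Put $\kappa=h_1^2/\|\vh\|^2$ and $\beta=S\|\vh'\|/\|\vh\|$. By \eqref{eq:right} and rotation invariance, under $\PP$ the pair $(S,\beta)$ has the law in Lemma~\ref{lem:corr} with $\nu=a$. The weight \eqref{eq:weight} is proportional to $\beta^{-1/2}$, and $\beta$ has the same law as $S$. Thus
\[
\tE\Big(\frac{\|\vh'\|}{\|\vh\|}\Big)^{1/4}=\frac{\EE(S\beta)^{-1/4}}{\EE S^{-1/2}}\le1-\frac{\gamma\kappa}a .
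\]
The vector $\vU$ is still uniform and independent of $(S,\vGam)$, so
\[
\tE\Big(\frac{\|\vxi'\|}{\|\vxi\|}\Big)^{1/4}=\EE B_a^{1/8}\le\frac{\omega(a-\frac12)}{\omega(a+\frac12)}.
\]
Multiplying gives the first part of \eqref{eq:drift}. The increment $I=\langle\vxi,\vU\rangle h_1/S$ has mean zero and second moment $\kappa\|\vh\|^2\|\vxi\|^2\,\tE S^{-2}/a$. By H\"older's inequality and \eqref{eq:chi},
\[
\tE S^{-2}=\frac{\EE[S^{-2}\beta^{-1/2}]}{\EE S^{-1/2}}\le\frac{\EE S^{-5/2}}{\EE S^{-1/2}}=\frac1{a-5/2}\le\frac6a .
\]

\emph{Left step.} Now $\vh'$ depends only on $\vU$, so the weight \eqref{eq:weight} factorizes and $\vU,S,\vGam$ stay independent. Under $\tP$, the scalar $S$ has the law of $\chi_{a+1/2}$, the ratio $\|\vh'\|^2/\|\vh\|^2$ has the law of $B_{a+1/2}$, and $\vGam\in\RR^{a-1}$ is Gaussian. In particular,
\[
\tE\Big(\frac{\|\vh'\|}{\|\vh\|}\Big)^{1/4}=\frac{\omega(a-\frac12)}{\omega(a+\frac12)}.
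\]
By \eqref{eq:left}, $\vxi'=\vxi_2-\vGam\xi_1/S$. Put $\kappa=\xi_1^2/\|\vxi\|^2$ and $\beta=S\|\vxi'\|/\|\vxi\|$. The law of $\chi_{a+1/2}$ is that of $\chi_{a-1}$ reweighted by the power $3/2$. So $(S,\beta)$ has the law in Lemma~\ref{lem:corr} with $\nu=a-1$, reweighted by $S^{3/2}$. The case $t=\frac32$ of that lemma gives $\tE(\beta/S)^{3/4}\le1-\gamma\kappa/a$. By Jensen's inequality,
\[
\tE\Big(\frac{\|\vxi'\|}{\|\vxi\|}\Big)^{1/4}\le1-\frac{\gamma\kappa}{3a}.
\]
Finally, $I=\xi_1\langle\vU,\vh\rangle/S$ has mean zero because the weight is even in $\vU$. Its second moment is $\kappa\|\vh\|^2\|\vxi\|^2/\big((a+\frac12)(a-\frac32)\big)$. This proves \eqref{eq:drift}.

\emph{Summing the steps.} For $\nu\ge1$, the ratio $\omega(\nu)/\nu^{1/8}$ lies between positive absolute constants. Hence the initial value $W_0$ is at most $C$, and \eqref{eq:drift} implies
\[
\tE[I^2\mid\cF]\le CW^7\big(W-\tE[W'\mid\cF]\big).
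\]
This also holds for steps with $q=0$. The nonnegative supermartingale $W$ ever exceeds $K$ with probability at most $W_0/K$. Stop the martingale $\langle\vw,\vlam\rangle$ when that first happens. The expected decrements of $W$ sum to at most $W_0$, so the stopped martingale has second moment at most $CK^7W_0$. By Chebyshev's inequality, the final $\vlam$ satisfies
\[
\tP\big(|\langle\vw,\vlam\rangle|>K^4\big)\le C/K .
\]
The vector $\vlam$ does not depend on $\vw$. Take $\vw$ independent and uniform on its sphere. For fixed $\vlam$, the variable $\langle\vw,\vlam\rangle$ has second moment $\|\vlam\|^2$ and fourth moment at most $3\|\vlam\|^4$. By the Paley--Zygmund inequality, $|\langle\vw,\vlam\rangle|\ge\|\vlam\|/2$ with probability at least $3/16$. Averaging the last display over $\vw$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rand}]
If $d-N\ge8(2r+1)$, use $\PP$ with $k$ as in Lemma~\ref{lem:few}, and put $\vartheta=0$. Otherwise use $\tP$ with $k=1$, and put $\vartheta=\frac12$. In both cases $(d-N)/r\le24k$, so $\rho_r(d,N)\le25k/d$.

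Write $\vG=\vSig\vV^\top$ with $\vSig=(\vG\vG^\top)^{1/2}$. Set $\vu=\ve_1-\vV\vV^\top\ve_1$ and $\vv_0=\vSig^{-1}\vV^\top\ve_1$. Then $\vG\vu=\vzero$ and $\ve_1=\vu+\vG^\top\vv_0$. We show that for a large absolute constant $C_0$, the event
\begin{equation}\label{eq:good}
\|\vG\|^2\le C_0d,\qquad \|\vu\|^2\ge\frac k{C_0d},\qquad \|\vv_0\|^2\le\frac{C_0}k
\end{equation}
has probability at least $1/2$.

Under $\PP$, the first inequality is controlled by \eqref{eq:norm}. The product representation of the determinant and \eqref{eq:chi} give $\EE(d\tP/d\PP)^{3/2}\le C^d$. By H\"older's inequality, $\tP(\mathcal E)\le C^d\,\PP(\mathcal E)^{1/3}$ for every event $\mathcal E$. So \eqref{eq:norm} controls the first inequality under $\tP$ as well.

For $k=1$ we have $|\det[\vG;\ve_1^\top]|=\|\vu\|\det\vSig$. Thus under either measure $\vSig$ and $\vV$ are independent, and the law of $\vSig$ is invariant under orthogonal conjugation. The laws of $\|\vu\|$ and $\vSig$ are their laws under $\PP$, reweighted by $\|\vu\|^{-\vartheta}$ and $(\det\vSig)^{-\vartheta}$. In particular, $\|\vu\|^2$ is distributed as $\chi^2_{k-\vartheta}/(\chi^2_{k-\vartheta}+\chi^2_{d-k})$, with independent summands.

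Next, $1/\|\vSig^{-1}\ve_1\|$ is the distance from the first row of $\vG$ to the span of the other rows. Under $\PP$ it has the law of $\chi_{k+1}$, and $\det\vSig$ is its product with an independent factor. After reweighting it has the law of $\chi_{k+1-\vartheta}$. Since $\|\vV^\top\ve_1\|\le1$, independence and invariance show that $\|\vv_0\|^2$ is stochastically dominated by $\chi^{-2}_{k+1-\vartheta}$.

Now use the Chernoff bound $\Pr(\chi_\nu^2\le s\nu)\le(es)^{\nu/2}$ for $0<s<1$, here with $\nu\ge\frac12$, and Markov's inequality for the denominator of $\|\vu\|^2$. They show that the last two inequalities in \eqref{eq:good} fail with probability tending to zero as $C_0\to\infty$, uniformly in $d$ and $k$. This proves the claim about \eqref{eq:good}.

By Lemmas~\ref{lem:few} and~\ref{lem:many}, we may enlarge $C_0$ so that $\|\vlam\|^2>C_0/k$ has probability at most $1/20$ for every algorithm. Condition the law of $\vG$ on \eqref{eq:good}, which does not involve the algorithm. Let $\vM$ be $\vG/\sqrt{C_0d}$ with $k-1$ zero rows appended. Queries to $\vM$ are simulated by queries to $\vG$. With $\eta_0=k/(C_0^2d)$, the matrix $\vM$ is $\eta_0$-admissible. By \eqref{eq:cert}, the output is $\eta_0$-blocked with conditional probability at least $9/10$. The proposition follows with $c_*=1/(25C_0^2)$.
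\end{proof}

\section{Lower complexity bounds on bilinear saddle-point problems}\label{sec:spp}
Throughout this section $X,Y$ are the balls of Theorem~\ref{thm:spp}, $g=0$ and $\vb=\vzero$. Thus $\phi(\vx)=f(\vx)+R_Y\|\vA\vx\|$.

\subsection{Two families of instances}
\begin{lemma}\label{lem:spp}
Let $\vM\in\RR^{(d-1)\times d}$ be $\eta$-admissible, and let $\xu\in X$ be $\eta$-blocked.
\begin{enumerate}
\item[(a)] Let $d=n$, $\vA=\vzero$ and $f(\vx)=\frac{L_f}2\|\vM\vx\|^2-\eta^{3/2}L_fR_Xx_1$. Then $\phi(\xu)-\phi^*\ge\frac12\eta^2L_fR_X^2$.
\item[(b)] Let $d=m$, $\vA=L_A\vM$ and $f(\vx)=\frac\mu2\|\vx\|^2-\sqrt\eta L_AR_Yx_1$. If $\mu=0$, then $\phi(\xu)-\phi^*\ge\eta L_AR_XR_Y$. If $\mu>0$, then
\[
\phi(\xu)-\phi^*\ge\tfrac12\min\{\eta^2L_A^2R_Y^2/\mu,\ \eta L_AR_XR_Y\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The unit vector $\hat\vu=\vu/\|\vu\|$ satisfies $\vM\hat\vu=\vzero$ and $\hat u_1\ge\sqrt\eta$.

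In (a), we have $\phi^*\le f(R_X\hat\vu)\le-\eta^2L_fR_X^2$. With $\sigma=\|\vM\xu\|$, we also have
\[
f(\xu)\ge\tfrac{L_f}2\sigma^2-\eta L_fR_X\sigma\ge-\tfrac12\eta^2L_fR_X^2 .
\]

In (b), $\phi(\xu)\ge0$ because $\xu$ is blocked. For $0\le s\le R_X$, we have $\phi^*\le\phi(s\hat\vu)\le\frac\mu2s^2-\eta L_AR_Ys$. Take $s=R_X$ if $\mu=0$, and $s=\min\{R_X,\eta L_AR_Y/\mu\}$ otherwise.
\end{proof}

\subsection{Lower complexity bounds}
On the family (a), an $(r,N_f,N_A)$-method is a Gram $(r,N_f)$-algorithm for $\vM$. On the family (b), $f$ does not depend on $\vM$, and the method is a two-sided $(r,N_A)$-algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:spp}]
A bound whose right side vanishes needs no proof. Otherwise combine Proposition~\ref{pro:rand} with Lemma~\ref{lem:spp}, taking $\eta=c_*\rho_f$ in (a) and $\eta=c_*\rho_A$ in (b). For \eqref{eq:spp-lb}, use (a) if the first term is the larger one, and use (b) with $\mu=0$ otherwise. For \eqref{eq:spp-sc}, use (b) with the given $\mu$.
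\end{proof}

Using Proposition~\ref{pro:det} in the same way gives explicit constants, with no loss as the budget approaches the dimension.

\begin{theorem}[deterministic methods, SPPs]\label{thm:det-spp}
Consider a deterministic $(r,N_f,N_A)$-method and the two classes of instances in Theorem~\ref{thm:spp}. If $N_f\le n-2$, its worst-case error on the first class is at least $L_fR_X^2/(32(r+1)^2)$. If $N_A\le m-2$, its worst-case errors on the first and second classes are, respectively, at least
\[
\frac{L_AR_XR_Y}{4(r+1)}\qquad\text{and}\qquad\min\Big\{\frac{L_A^2R_Y^2}{32\mu(r+1)^2},\ \frac{L_AR_XR_Y}{8(r+1)}\Big\}.
\]
\end{theorem}

\section{On the tightness of the lower complexity bounds}\label{sec:tight}
\subsection{Matching upper bounds}
We use the following known bounds on $\phi(\xu)-\phi^*$ after $t$ iterations, each of which makes $O(1)$ queries.
\begin{itemize}
\item In general, $O(L_fR_X^2/t^2+L_AR_XR_Y/t)$ is attained in \cite{Nes05,CLO}.
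\item If $f$ is known, the primal-dual method of \cite{CP} attains $O(L_AR_XR_Y/t)$.
\item If $\vA$ is known, the accelerated proximal gradient method \cite{BT} attains $O(L_fR_X^2/t^2)$.
\end{itemize}
In the last two cases, proximal steps for the known part cost no queries.

\begin{corollary}\label{cor:rounds}
Consider the first class of instances in Theorem~\ref{thm:spp}, and randomized methods that make at most $p\ge1$ queries per round. The least $r\ge1$ for which such a method achieves $\phi(\xu)-\phi^*\le\varepsilon$ in $r$ rounds, with probability at least $2/3$ on every instance, is given by \eqref{eq:rounds}. The implied constants are absolute.
\end{corollary}
\begin{proof}
A quadratic $f$ is determined by $n+1$ gradient queries, and $\vA$ by $m$ products. Read each of them if the corresponding minimum in \eqref{eq:rounds} is attained by its second entry. Then run the appropriate method above, or solve the problem exactly if both have been read. This gives the upper bound.

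Conversely, a successful method is an $(r,pr,pr)$-method. If $pr\le m/8$, then $pr\le m-4$ and $\rho_A\ge\frac1{2r}$, so \eqref{eq:spp-lb} forces $r\ge cL_AR_XR_Y/(2\varepsilon)$. Otherwise $r>m/(8p)$. The same argument with $n$ and $\rho_f$ gives the other minimum.
\end{proof}

For a known linear $f$, Lemma~\ref{lem:spp}(b), Proposition~\ref{pro:rand} and the identity $\rho_N(m,N)=1/N$ settle the sequential case. The optimal error of randomized methods after $N$ products is
\[
\Theta(L_AR_XR_Y/N)\quad\text{for }1\le N\le m-4,\qquad\text{and}\qquad 0\quad\text{for }N\ge m .
\]

If $\nabla^2f=\mu\vI$, one gradient query determines $f$. The excessive gap method \cite{Nes05b} then has error $O(L_A^2R_Y^2/(\mu t^2))$ on \eqref{eq:spp}. The fast dual method \cite{BT14} attains $\|\xu-\vx^*\|^2=O(L_A^2R_Y^2/(\mu^2t^2))$ on \eqref{eq:eco}. Together with \cite{CP}, these match \eqref{eq:spp-sc} and \eqref{eq:eco-sc} whenever the budget permits a constant multiple of $r$ iterations and is at most a fixed fraction of $m$.

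\subsection{Randomization helps when the budget is nearly full}
Theorem~\ref{thm:det-spp} does not extend to randomized methods, so $\rho_A$ cannot be replaced by $1/r$ in Theorem~\ref{thm:spp}.

\begin{proposition}\label{pro:sep}
Let $n=m$, let $f$ be known, and let $N<m$. There is a randomized method with one round and $N$ products for which
\[
\EE[\phi(\xu)-\phi^*]\le2L_AR_XR_Y\sqrt{1-N/m}.
\]
\end{proposition}
\begin{proof}
Read a uniformly random set of $N$ columns of $\vA$. Let $\vPi$ project onto the other coordinates, and let $\phi_0$ be the primal objective for the known matrix $\vA(\vI-\vPi)$. Then $|\phi(\vx)-\phi_0(\vx)|\le L_AR_Y\|\vPi\vx\|$. Output a minimizer over $X$ of $\phi_0(\vx)+L_AR_Y\|\vPi\vx\|$. For a fixed minimizer $\vx^*$ of $\phi$, we get $\phi(\xu)\le\phi^*+2L_AR_Y\|\vPi\vx^*\|$. Finally, $\EE\|\vPi\vx^*\|^2\le(1-N/m)R_X^2$.
\end{proof}

With one round and $N=m-2$, this method has expected error $O(L_AR_XR_Y/\sqrt m)$, while every deterministic method has worst-case error at least $L_AR_XR_Y/8$.

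\section{Concluding remarks}\label{sec:end}
The rates of Ouyang and Xu are lower bounds on the number of adaptive rounds, and they hold for randomized methods. In the worst case, parallel products give no more than a constant-factor gain until their total number is close to $m$.

Three questions remain. First, for $r\le N<m$ our randomized bound is tight when $m-N$ or $r$ is of order $m$, apart from the three budgets $N>m-4$. We have not determined the optimal error when both are $o(m)$. For one round, $n=m$ and $N\le m-4$, it lies between the orders $1-N/m$ and $\sqrt{1-N/m}$. Second, the term $n/p$ in the upper bound \eqref{eq:rounds} uses that $f$ is quadratic, and general smooth functions can require more rounds. Third, our proof relies on each query exposing a whole row or column in some basis. It would be interesting to know whether the same number of rounds is needed when a method may take a small constant times $m^2$ arbitrary linear measurements of $\vA$.

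\end{document}
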